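\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\rxi}{\bm\xi}
\newcommand{\poly}{\operatorname{poly}}

\title{Scaled CVaR and the Exact Thresholds of Tractability\\ in Chance-Constrained Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

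\begin{abstract}
Rescaling the rows or scenarios of a chance constraint can tighten its Conditional Value-at-Risk (CVaR) approximation, and Jiang and Chen showed that scenario-wise scaling can make it exact. We determine how much of this gain can be obtained efficiently, by scaling or by any other method. Suppose that some decision is known to have a given distribution of constraint values in each of finitely many scenario classes. For every such distribution, apart from a degenerate case, the best violation probability that a polynomial-time algorithm can guarantee is exactly the one guaranteed by a scaled CVaR linear program, unless P $=$ NP. This holds for single and joint constraints. It follows that the optimality of CVaR among convex generating functions, due to Nemirovski and Shapiro, extends to all tractable generating functions. When scenario-wise factors in $[1,M]$ have to be searched for, unscaled CVaR loses a factor $M$ in risk, and losing less is NP-hard. Under the randomized exponential time hypothesis, the factor $M$ remains optimal for all $M=o(n/\log n)$, where $n$ counts the variables in the cost and the chance constraint. For fixed $M$, improving it by a constant factor takes time $2^{\Omega(n/M)}$. Repeated sampling matches both bounds. In particular, the polynomial-time threshold for approximating the risk of a chance-constrained linear program has order $n/\log n$.
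\end{abstract}

\section{Introduction}

A chance-constrained program (CCP) seeks the cheapest decision that violates an uncertain constraint with probability at most $\eps\in(0,1)$. With scenarios $\rxi^1,\dots,\rxi^N$ of probabilities $p_1,\dots,p_N>0$, it reads
\begin{equation}\label{eq:ccp}
v^*(\eps)=\min_{\bm x\in\X}\{\bm c^\top\bm x: V(\bm x)\le\eps\},
\qquad
V(\bm x):=\sum_{i\in[N]}p_i\,\I[g(\bm x,\rxi^i)>0].
\end{equation}
Here $g=\max_{j\in[J]}g_j$. The constraint is called single if $J=1$ and joint otherwise. We work with linear data.

\begin{assumption}\label{as}
Each $g_j(\cdot,\rxi^i)$ is affine, and $\X=\{\bm x\in\R^n:\bm A\bm x+\bm A'\bm y\le\bm b\text{ for some }\bm y\}$ is a nonempty polytope. All data are rational, with total encoding length $L$.
\end{assumption}

The variables $\bm y$ occur only in the deterministic constraints and are not counted in $n$. This distinction matters only for bounds that involve $n$. In all other results, $\bm y$ may be regarded as part of $\bm x$.

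\subsection{Motivation}

Multiplying $g_j(\bm x,\rxi^i)$ by a factor $\alpha_{ij}>0$ does not change \eqref{eq:ccp}. It does change the CVaR approximation, which becomes the linear program
\begin{equation}\label{eq:cvar}
\min_{\bm x\in\X,\ \beta\le0,\ \bm s\ge\bm0}\Big\{\bm c^\top\bm x:\ \eps\beta+\sum_{i\in[N]}p_is_i\le0,\quad s_i+\beta\ge\alpha_{ij}g_j(\bm x,\rxi^i),\ i\in[N],\ j\in[J]\Big\}.
\end{equation}
Every feasible point has $V(\bm x)\le\eps$. Indeed, if $\beta=0$ then no scenario is violated, and otherwise each violated scenario has $s_i>|\beta|$.

Factors that depend only on the row $j$ were used in \cite{csst,zkr}. Jiang and Chen \cite{jc} introduced factors that depend on the scenario $i$. They proved that, under mild conditions, the infimum of \eqref{eq:cvar} over these factors is $v^*(\eps)$. They also proved that this infimum is NP-hard to compute, and proposed heuristics for it.

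Their exact scaling is constructed from an optimal solution of the CCP. This leaves open how much conservatism can be removed without knowing that solution, and whether a method other than scaling could remove more. We answer both questions in the worst case.
\begin{enumerate}[label=(\roman*)]
\item \emph{Scaled CVaR is optimal among polynomial-time methods.} We describe prior knowledge about a good decision by a \emph{profile} $\nu$, the distribution of its constraint values within each scenario class. An explicit number $\eps^*(\nu)$ separates two regimes. Above it, one program of the form \eqref{eq:cvar} finds a feasible decision of no greater cost. Below it, finding any feasible decision is NP-hard (Proposition~\ref{prop:upper} and Theorem~\ref{thm:threshold}).
\item \emph{Nonconvex surrogates give no better guarantee.} A continuous surrogate for the indicator in \eqref{eq:ccp} can be matched in polynomial time only if it dominates a CVaR hinge (Corollary~\ref{cor:generator}). The same method gives the exact threshold for every continuous law-invariant risk functional (Corollary~\ref{cor:functional}).
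\item \emph{The threshold in the dimension is $n/\log n$.} Against the best scenario-wise factors in $[1,M]$, the optimal polynomial-time loss in risk is the factor $M$ of unscaled CVaR, as long as $M=o(n/\log n)$. Against the CCP itself, the threshold has order $n/\log n$ (Propositions~\ref{prop:M} and~\ref{prop:sample} and Theorem~\ref{thm:range}).
\end{enumerate}
The lower bounds in (i) and (ii) assume P $\ne$ NP. Those in (iii) assume the randomized exponential time hypothesis.

\subsection{Literature Review}

Nemirovski and Shapiro \cite{ns} showed that CVaR is the least conservative approximation obtained by bounding the indicator with a convex generating function. A related optimality property of the hinge loss among convex losses appears in \cite{blss}. These results do not cover methods that solve many convex programs, such as sequential convex approximation \cite{hyz}, ALSO-X \cite{jx}, penalty methods \cite{ljj} and the rescaling heuristics of \cite{jc}. Our lower bounds apply to every algorithm. In form, Theorem~\ref{thm:threshold} resembles Raghavendra's theorem \cite{rag} that one convex relaxation is optimal for every constraint satisfaction problem.

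Solving a CCP exactly is NP-hard \cite{lan}. For covering CCPs, Xie and Ahmed \cite{xa} proved inapproximability at a fixed risk level and gave a bicriteria algorithm. Minimizing the number of violated linear inequalities is NP-hard within every constant factor, and quasi-NP-hard within $2^{\log^{1-\eta}n}$ \cite{abss,ak}. Related lower bounds for halfspaces are in \cite{gr,mop}. On the algorithmic side, scenario sampling loses a factor $O(n)$ in risk \cite{cc}. Repeating the sample saves a logarithmic factor, an idea used by Berman and Karpinski \cite{bk} for linear equations. We show that nothing more can be saved under Assumption~\ref{as}.

Our reductions build polytopes that are squeezed around one point unless a formula is satisfiable. They combine several known tools. Lemma~\ref{lem:np} uses the PCP theorem \cite{as,almss}, conditioning in the Sherali--Adams hierarchy \cite{sa} in the manner of \cite{brs}, and the leftover hash argument \cite{ill}. Lemma~\ref{lem:eth} uses the row and column encoding of bivariate polynomials \cite{as} and random extractors of optimal degree \cite{rt}. Codes and extractors were used earlier to create approximation gaps in, for example, \cite{kl,zuc}.

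\medskip
\noindent\textbf{Organization.} Section~\ref{sec:threshold} finds the threshold of each profile. Section~\ref{sec:range} treats the search for scenario-wise factors and its dependence on the dimension. Section~\ref{sec:conclusion} discusses the scope of the results.

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $(z)_+=\max\{z,0\}$ and $\bm e=(1,\dots,1)$. The simplex $\Delta_B$ consists of the probability vectors indexed by the cyclic group $\Z_B$. We identify finite distributions with probability vectors and put $\bm G=(g_1,\dots,g_J)$. An infeasible program has value $+\infty$.

\section{Scaled CVaR and the Threshold of Tractability}\label{sec:threshold}

Let each scenario carry a class $t(i)\in[T]$, given in the input. Classes may record, for instance, which scenarios are thought to be dangerous. The case $T=1$ means that no such information is available. The \emph{profile} $\nu_{\bm x}$ of a decision $\bm x$ is the law of $(t(i),\bm G(\bm x,\rxi^i))$ when $i$ is drawn from $\bm p$. It says how often each constraint value occurs in each class, but not in which scenarios.

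Let $\nu$ be a distribution on $[T]\times\R^J$ with finitely many atoms $(t_k,\bm z^k)$, of probabilities $\pi_k>0$. We call $\nu$ \emph{rational} if these data are rational. We call it \emph{regular} if $\max\{z^k_j:t_k=t\}\ne0$ for every row $j$ and every class $t$ that occurs. Define
\begin{equation}\label{eq:threshold}
\eps^*(\nu):=\min_{\bm\lambda\in\R_+^{T\times J}}\ \sum_k\pi_k\Big(1+\max_{j\in[J]}\lambda_{t_kj}z^k_j\Big)_+ .
\end{equation}
For $T=J=1$, this is the formula for the buffered probability of exceeding zero \cite{mu}.

\begin{proposition}\label{prop:upper}
If $\eps>\eps^*(\nu)$, there are positive integers $\bar\alpha_{tj}$, depending only on $\nu$ and $\eps$, such that every $\bm x\in\X$ with profile $\nu$ is feasible in \eqref{eq:cvar} with $\alpha_{ij}=\bar\alpha_{t(i)j}$. Hence one linear program returns a decision with violation probability at most $\eps$ and cost at most $\bm c^\top\bm x$.
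\end{proposition}
\begin{proof}
By continuity, some rational $\bm\lambda$ with positive entries makes the sum in \eqref{eq:threshold} smaller than $\eps$. Let $H$ be a common denominator of its entries. Put $\bar{\bm\alpha}=H\bm\lambda$, $\beta=-H$ and $s_i=(H+\max_j\alpha_{ij}g_j(\bm x,\rxi^i))_+$. Then $\sum_ip_is_i<H\eps$, and all constraints hold.
\end{proof}

For the converse we use polytopes $Q\subseteq\Delta_B^D$, whose points consist of $D$ blocks $\bm x_1,\dots,\bm x_D\in\Delta_B$. A point is \emph{pure} if every block is a unit vector. The polytope is \emph{$\eta$-flat} if
\[
\frac1D\sum_{u\in[D]}\|\bm x_u-\bm e/B\|_1\le\eta\qquad\text{for all }\bm x\in Q .
\]
Polytopes are described as in Assumption~\ref{as}. If a construction below yields an empty polytope, we detect this by linear programming and replace it by the single point whose blocks all equal $\bm e/B$.

\begin{lemma}\label{lem:np}
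Fix an integer $B\ge2$ and $\eta>0$. From a 3-CNF formula one can construct, in polynomial time, a polytope $Q\subseteq\Delta_B^D$ that contains a pure point if the formula is satisfiable and is $\eta$-flat otherwise.
\end{lemma}
\begin{proof}
The PCP theorem \cite{as,almss} gives a constant $\gamma\in(0,1)$ and a polynomial-time map on 3-CNF formulas with two properties. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become formulas in which every assignment violates at least a fraction $\gamma$ of the clauses. Apply this map, and fix an integer $r\ge1$ with $B(1-\gamma/2)^r\le\eta^2$.

For each set $S$ of at most $3r$ Boolean variables, introduce a distribution $\mu_S$ on those assignments to $S$ that satisfy all clauses contained in $S$. Require $\mu_S$ to be the marginal of $\mu_{S'}$ whenever $S\subseteq S'$.

A block $u$ consists of a sequence of $r$ clauses and a function $f:\{0,1\}^{3r}\to\Z_B$. If $S$ is the set of variables in these clauses, let $\bm x_u$ be the law of $f(w)$ for $w\sim\mu_S$, where $w$ is padded with zeros to length $3r$. These are polynomially many linear conditions, and $Q$ is their projection onto $\bm x$. A satisfying assignment gives point masses $\mu_S$, and hence a pure point.

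Suppose that the formula is unsatisfiable, and take any solution of the conditions. Fix $S$ with $|S|\le3r-3$ and $w$ with $\mu_S(w)>0$. Give each variable $v$ its more likely value under $\mu_{S\cup\{v\}}(\cdot\mid w)$, breaking ties arbitrarily. This rounded assignment violates at least a fraction $\gamma$ of the clauses.

Let $C$ be the variable set of a violated clause. Every atom of $\mu_{S\cup C}(\cdot\mid w)$ satisfies the clause, so it disagrees with the rounded assignment on some variable. Its conditional probability is therefore at most $1/2$, which gives $\|\mu_{S\cup C}(\cdot\mid w)\|_2^2\le1/2$. Averaging over a uniformly random clause,
\[
\E_C\|\mu_{S\cup C}\|_2^2=\sum_w\mu_S(w)^2\,\E_C\|\mu_{S\cup C}(\cdot\mid w)\|_2^2\le(1-\gamma/2)\|\mu_S\|_2^2 .
\]
Thus $\E\|\mu_S\|_2^2\le(1-\gamma/2)^r$ when $S$ comes from $r$ independent random clauses.

For fixed $S$ and a uniformly random $f$, each coordinate of $\bm x_u$ has mean $1/B$ and variance at most $\|\mu_S\|_2^2/B$. By the Cauchy--Schwarz inequality, the average of $\|\bm x_u-\bm e/B\|_1$ over all blocks is at most $\sqrt{B(1-\gamma/2)^r}\le\eta$.
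\end{proof}

A \emph{decomposition} of a rational profile is a finite mixture $\nu=\sum_h\omega_h\nu_h$, with positive rational weights, in which each $\nu_h$ is a rational profile supported on one class. Let $\bar{\bm z}^h\in\R^J$ be the mean constraint vector under $\nu_h$. The next theorem shows that it is hard to tell each $\nu_h$ from a point mass at its mean.

\begin{theorem}\label{thm:hide}
Fix a rational profile $\nu$, a decomposition of it, and $\eta>0$. Consider instances whose scenarios are divided into groups $h(i)$, with group $h$ having total probability $\omega_h$. It is NP-hard to distinguish between the following cases:
\begin{enumerate}[label=(\alph*)]
\item some $\bm x\in\X$ has profile $\nu$;
\item every $\bm x\in\X$ satisfies $\sum_ip_i\|\bm G(\bm x,\rxi^i)-\bar{\bm z}^{h(i)}\|_\infty\le\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B\ge2$ be a common denominator of the probabilities in all the $\nu_h$. The constraint vector under $\nu_h$ is then uniform on a list $(\bm z^{h,a})_{a\in\Z_B}$, possibly with repetitions. Let $Z\ge1$ be an integer bounding all $\|\bm z^{h,a}\|_\infty$. Take $\X=Q$ from Lemma~\ref{lem:np}, with flatness $\eta/Z$.

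For each $h$, $u\in[D]$ and $a\in\Z_B$, create a scenario in group $h$ and in the class of $\nu_h$. Give it probability $\omega_h/(DB)$ and constraint vector
\begin{equation}\label{eq:shift}
\bm G(\bm x,\rxi^{h,u,a})=\sum_{a'\in\Z_B}x_{u,a'}\,\bm z^{h,a+a'} .
\end{equation}
If $\bm x$ is pure, then for fixed $h$ and $u$ this vector runs through the list of $\nu_h$ as $a$ varies. Hence $\nu_{\bm x}=\nu$. For any $\bm x\in Q$,
\[
\|\bm G(\bm x,\rxi^{h,u,a})-\bar{\bm z}^h\|_\infty=\Big\|\sum_{a'}(x_{u,a'}-1/B)\,\bm z^{h,a+a'}\Big\|_\infty\le Z\|\bm x_u-\bm e/B\|_1 .
\]
Therefore (b) holds when $Q$ is $(\eta/Z)$-flat.
\end{proof}

The dual of \eqref{eq:threshold} selects the decomposition whose means violate the constraint most often. This gives the converse of Proposition~\ref{prop:upper}.

\begin{theorem}[Exact threshold]\label{thm:threshold}
Fix a regular rational profile $\nu$ and $0<\eps<\eps^*(\nu)$. It is NP-hard to distinguish instances in which some $\bm x\in\X$ has profile $\nu$ from instances in which $V(\bm x)>\eps$ for every $\bm x\in\X$.
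\end{theorem}
\begin{proof}
Problem \eqref{eq:threshold} minimizes $\sum_k\pi_ks_k$ over $\bm s,\bm\lambda\ge\bm0$ subject to $s_k\ge1+\lambda_{t_kj}z_j^k$ for all $k,j$. Linear programming duality gives
\[
\eps^*(\nu)=\max_{\bm\gamma\ge\bm0}\Big\{\sum_{k,j}\gamma_{kj}:\ \sum_j\gamma_{kj}\le\pi_k\ \text{ for all }k,\quad\sum_{k:\,t_k=t}\gamma_{kj}z^k_j\ge0\ \text{ for all }t,j\Big\}.
\]
Let $\bm\gamma^*$ be a rational optimal solution. The vector with entries $\gamma^\circ_{kj}=(\pi_k/J)\,\I[z_j^k>0]$ is also feasible. Put $\bm\gamma=(1-\theta)\bm\gamma^*+\theta\bm\gamma^\circ$, with rational $\theta\in(0,1)$ small enough that $W:=\sum_{k,j}\gamma_{kj}>\eps$.

Form a group $(t,j)$ by taking mass $\gamma_{kj}$ from each atom $k$ of class $t$. Put the remaining mass of class $t$ into one further group. Discarding empty groups and normalizing gives a decomposition of $\nu$.

By regularity, there are two cases for each pair $(t,j)$. If all atoms of class $t$ have $z_j^k<0$, dual feasibility forces the group $(t,j)$ to be empty. Otherwise some atom has $z_j^k>0$, and the term $\theta\bm\gamma^\circ$ makes the $j$th coordinate of the group's mean strictly positive. Hence there is $\delta>0$ such that groups of total weight $W$ have a mean with some coordinate at least $2\delta$.

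Apply Theorem~\ref{thm:hide} with $\eta<\delta(W-\eps)$. A scenario in one of these groups with $g(\bm x,\rxi^i)\le\delta$ is at distance at least $\delta$ from its group mean. In case (b), Markov's inequality therefore gives, for every $\bm x\in\X$,
\begin{equation}\label{eq:margin}
V(\bm x)\ge\sum_ip_i\,\I[g(\bm x,\rxi^i)>\delta]\ge W-\eta/\delta>\eps .
\end{equation}
This proves the theorem.
\end{proof}

Several comments clarify the scope of Theorem~\ref{thm:threshold}.
\begin{enumerate}[label=(\roman*)]
\item For fixed $T$ and $J$, one algorithm attains all the thresholds without knowing $\nu$. It solves \eqref{eq:cvar} for each $\bar{\bm\alpha}\in[L]^{T\times J}$ and returns the cheapest solution. For every $\nu$ and $\eps>\eps^*(\nu)$, it has the guarantee of Proposition~\ref{prop:upper} once $L$ is large enough.
\item Allowing a larger cost does not help, even when a strictly feasible decision is available. Add a variable $x_0\in[0,1]$, subtract $2Zx_0$ from every row of \eqref{eq:shift}, and minimize $x_0$. Then $x_0=1$ satisfies all scenarios strictly. In the first case, profile $\nu$ is attained at cost zero. In the second, \eqref{eq:margin} gives $v^*(\eps)\ge\delta/(2Z)$.
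\item The scenarios can be made equiprobable by duplicating each a constant number of times.
\item Regularity cannot be dropped. If all constraint values in $\nu$ are zero, then $\eps^*(\nu)=1$, yet a linear program finds a decision that violates no scenario.
\end{enumerate}

\begin{example}
Let $J=1$. Suppose that some decision has $g=-1$ with probability $0.99$ and $g=49$ with probability $0.01$. Scaling its satisfied scenarios makes it feasible in \eqref{eq:cvar} at any risk level above $1\%$. With one class, however,
\[
\eps^*(\nu)=\min_{\lambda\ge0}\{0.99(1-\lambda)_++0.01(1+49\lambda)\}=0.5 .
\]
It is thus NP-hard to find a decision with violation probability at most $49\%$. Now suppose that a known class of probability $0.1$ contains all the violations. The minimum in \eqref{eq:threshold} is then $0.1$, attained with $\lambda=0$ on that class and $\lambda=1$ on the other. Class-wise scaling reaches every level above $10\%$, and reaching a fixed level below $10\%$ is NP-hard.
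\end{example}

We next remove convexity from the theorem of Nemirovski and Shapiro. Let $J=1$, and let $\psi:\R\to\R_+$ be continuous. Consider the surrogate program
\begin{equation}\label{eq:surrogate}
\min_{\bm x\in\X}\Big\{\bm c^\top\bm x:\sum_ip_i\psi(g(\bm x,\rxi^i))\le\eps\Big\}.
\end{equation}
Call $\psi$ \emph{tractable} if, for each rational $\eps\in(0,1)$, some polynomial-time algorithm does the following. Whenever \eqref{eq:surrogate} is feasible, it returns $\bm x\in\X$ with $V(\bm x)\le\eps$ and cost at most the value of \eqref{eq:surrogate}. The output need not satisfy the surrogate constraint.

\begin{corollary}\label{cor:generator}
If $\mathrm P\ne\mathrm{NP}$, then $\psi$ is tractable if and only if there is $\lambda\ge0$ with $\psi(z)\ge(1+\lambda z)_+$ for all $z$.
\end{corollary}
\begin{proof}
Suppose that the inequality holds. If $\lambda=0$, then \eqref{eq:surrogate} is infeasible. If $\lambda>0$, each of its feasible points is feasible for unscaled CVaR with $\beta=-1/\lambda$. So $\psi$ is tractable.

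Conversely, let $\psi$ be tractable. Every regular rational $\nu$ with $T=1$ and $\eps^*(\nu)=1$ satisfies $\E_\nu\psi\ge1$. Otherwise the algorithm for a rational $\eps\in(\E_\nu\psi,1)$ would distinguish the cases of Theorem~\ref{thm:threshold}. Take rationals $z_1<0<z_2$. By Jensen's inequality, $\eps^*=1$ for the point mass at $z_2$ and for the law on $\{z_1,z_2\}$ with mean zero. These two laws give
\[
\frac{\psi(z_2)-1}{z_2}\ge\max\Big\{0,\frac{1-\psi(z_1)}{-z_1}\Big\}.
\]
Let $\lambda$ be the infimum of the left side over rational $z_2>0$. Then $\psi(z)\ge1+\lambda z$ at every nonzero rational $z$, and hence everywhere.
\end{proof}

The corollary also applies to every constant multiple of $\psi$. Thus a bounded surrogate with infimum zero, such as a sigmoid or the ramp of \cite{hyz}, cannot be matched even after the risk level is multiplied by a constant.

Theorem~\ref{thm:hide} is not specific to violation probabilities. Let $T=1$, and let $\Psi$ be a real function of finitely supported laws on $\R^J$ that is continuous in the type-1 Wasserstein distance. For rational $\nu$, let $\Psi^*(\nu)$ be the supremum, over all decompositions, of $\Psi$ evaluated at the law that puts mass $\omega_h$ at $\bar{\bm z}^h$.

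\begin{corollary}\label{cor:functional}
Fix a rational $\nu$, and consider instances in which some $\bm x\in\X$ has profile $\nu$. A linear program finds $\hat{\bm x}\in\X$ with $\bm c^\top\hat{\bm x}\le\bm c^\top\bm x$ and $\Psi(\nu_{\hat{\bm x}})\le\Psi^*(\nu)$. For every $\tau<\Psi^*(\nu)$, it is NP-hard to distinguish these instances from those in which $\Psi(\nu_{\bm x})>\tau$ for all $\bm x\in\X$.
\end{corollary}
\begin{proof}
We use the transport formulation familiar from stochastic dominance \cite{al}. Minimize $\bm c^\top\hat{\bm x}$ over $\hat{\bm x}\in\X$ and $\bm\gamma\ge\bm0$ subject to
\[
\sum_k\gamma_{ik}=p_i,\qquad\sum_i\gamma_{ik}=\pi_k,\qquad p_i\bm G(\hat{\bm x},\rxi^i)=\sum_k\gamma_{ik}\bm z^k .
\]
Every decision with profile $\nu$ is feasible. A rational optimal solution defines a decomposition of $\nu$ with weights $p_i$ and means $\bm G(\hat{\bm x},\rxi^i)$, which proves the first claim. For the second, choose a decomposition whose law of means has value greater than $\tau$. In case (b) of Theorem~\ref{thm:hide}, every $\nu_{\bm x}$ is within Wasserstein distance $\eta$ of this law. Now take $\eta$ small.
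\end{proof}

As a last application, consider covering CCPs. Here $g(\bm x,\rxi)=1-\rxi^\top\bm x$, with $\rxi\ge\bm0$ and $\bm c\ge\bm0$, and we let $\X\subseteq\R^n_+$ be a polyhedral cone instead of a polytope. For this class, the bicriteria trade-off of \cite{xa} is optimal.

\begin{corollary}
Fix a rational $\sigma>1$. For feasible covering CCPs over polyhedral cones, one can find in polynomial time a decision with $V(\bm x)\le\sigma\eps$ and cost at most $\frac{\sigma}{\sigma-1}v^*(\eps)$. Replacing $\frac{\sigma}{\sigma-1}$ by any smaller constant $\kappa\ge1$ makes the task NP-hard.
\end{corollary}
\begin{proof}
Multiply an optimal decision by $\sigma/(\sigma-1)$. Afterwards, $(1+(\sigma-1)g)_+$ vanishes on the scenarios that it originally satisfied and is at most $\sigma$ elsewhere. The new decision is thus feasible for unscaled CVaR at level $\sigma\eps$.

For hardness, choose a rational $\sigma'>\sigma$ with $\delta:=1/\kappa-(1-1/\sigma')>0$, and put $\eps=1/\sigma'$. Use the construction of Theorem~\ref{thm:hide} with one group, whose values are $0$ with probability $\eps$ and $1$ otherwise. The function $G$ in \eqref{eq:shift} is linear with nonnegative coefficients. Take $g=1-G$, the cone $\X=\{s\bm x:s\ge0,\ \bm x\in Q\}$ and the cost $s$, which is the sum of the first block. If $Q$ has a pure point, then $v^*(\eps)\le1$. In case (b), a point $s\bm x$ with $s\le\kappa$ satisfies only scenarios with $G(\bm x,\rxi^i)\ge1-\eps+\delta$. Its violation probability is at least $1-\eta/\delta$, which exceeds $\sigma\eps$ for small $\eta$.
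\end{proof}

\section{Solution Approaches and Their Limits}\label{sec:range}

We now give each scenario its own factor, as in \cite{jc}. Let $v_M(\eps)$ be the infimum of \eqref{eq:cvar} over all choices $\alpha_{ij}=\alpha_i\in[1,M]$. This value is nonincreasing in $M$ and is at least $v^*(\eps)$. The value of unscaled CVaR is $v_1(\eps)$.

An algorithm has \emph{risk inflation} $\rho$ against a benchmark $v$ if, whenever $v(\eps)<\infty$, it returns $\bm x\in\X$ with
\[
\bm c^\top\bm x\le v(\eps)\qquad\text{and}\qquad V(\bm x)\le\rho\eps .
\]
A randomized algorithm must do so with probability at least $2/3$. We allow uniform draws from finite sets, which fair coins simulate with negligible error.

\subsection{Unscaled CVaR and Repeated Sampling}

\begin{proposition}\label{prop:M}
We have $v_1(M\eps)\le v_M(\eps)$. Hence unscaled CVaR at level $M\eps$ has risk inflation $M$ against $v_M$.
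\end{proposition}
\begin{proof}
Let $(\bm x,\beta,\bm s)$ be feasible in \eqref{eq:cvar} with factors in $[1,M]$. Since $s_i\ge0\ge\beta$, we have $g(\bm x,\rxi^i)\le(s_i+\beta)/\alpha_i\le s_i+\beta/M$. So $(\bm x,\beta/M,\bm s)$ is feasible for the unscaled program at level $M\eps$.
\end{proof}

For large $M$, sampling does better. For $S\subseteq[N]$, let $\bm x^S$ minimize $(\bm c^\top\bm x,x_1,\dots,x_n)$ lexicographically over the points of $\X$ that satisfy all scenarios in $S$, if there are any. The analysis of Algorithm~\ref{alg} is the standard sampling argument \cite{gw,cc}, combined with repetition as in \cite{bk}.

\begin{algorithm}[ht]
\caption{Repeated Sampling with Risk Inflation $\rho>1$}\label{alg}
\begin{algorithmic}[1]
\State Set $r\gets2n/((\rho-1)\eps)$
\For{$\lceil3\exp(2n/(\rho-1))\rceil$ independent rounds}
\State Include each $i\in[N]$ in $S$ independently with probability $rp_i/(1+rp_i)$
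\State Record $\bm x^S$ if it exists and $V(\bm x^S)\le\rho\eps$
\EndFor
\State \textbf{Output:} the cheapest recorded decision
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sample}
Algorithm~\ref{alg} has risk inflation $\rho$ against $v^*$ and runs in time $\exp(2n/(\rho-1))\poly(L)$.
\end{proposition}
\begin{proof}
Let $I$ be the set of scenarios satisfied by an optimal solution of \eqref{eq:ccp}. In one round, $S\subseteq I$ with probability $\prod_{i\notin I}(1+rp_i)^{-1}\ge e^{-r\eps}$. Condition on this event. Then $\bm x^S$ exists and costs at most $v^*(\eps)$.

The points of $\X$ that precede $\bm x^S$ lexicographically form a convex set, and none of them satisfies all scenarios in $S$. By Helly's theorem, at most $n$ scenarios of $S$ already exclude this set. Hence at most $n$ indices $i\in S$ have $\bm x^{S\setminus\{i\}}\ne\bm x^S$. Adding an index $i\in I\setminus S$ multiplies the probability of the sample by $rp_i$. Therefore
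\[
r\,\E\sum_{i\in I}p_i\,\I[g(\bm x^S,\rxi^i)>0]=\E\big|\{i\in S:g(\bm x^{S\setminus\{i\}},\rxi^i)>0\}\big|\le n .
\]
By Markov's inequality, $V(\bm x^S)\le\eps+2n/r=\rho\eps$ with conditional probability at least $1/2$. Each round thus succeeds with probability at least $\frac12\exp(-2n/(\rho-1))$. All rounds fail with probability at most $e^{-3/2}<1/3$.
\end{proof}

For $M\ge4$, Algorithm~\ref{alg} achieves inflation $M/2$ in time $2^{O(n/M)}\poly(L)$. For every constant $a>0$, it achieves inflation $1+an/\log n$ in polynomial time. We show next that neither order can be improved.

\subsection{Matching Lower Bounds}

The \emph{randomized exponential time hypothesis} (rETH) \cite{ip,dell} states that there is $\delta_0>0$ such that no randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{\delta_0m})$ with error probability at most $1/3$.

The polytope of Lemma~\ref{lem:np} has too many blocks to give a sharp bound in $n$. The next construction has only $O(m)$ blocks, even when $B$ is exponential in $m$.

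\begin{lemma}\label{lem:eth}
For every rational $\eta\in(0,1)$ there is an integer $C$ with the following property. Fix an integer $K\ge2$, and let $m$ be large enough in terms of $K$ and $\eta$. Given a 3-CNF formula on $m$ variables and an integer $2\le B\le2^{m/(2K^3)}$, a randomized algorithm constructs a polytope $Q\subseteq\Delta_B^D$, with $D\le Cm$, such that:
\begin{enumerate}[label=(\alph*)]
\item if the formula is satisfiable, then $Q$ contains a pure point;
\item otherwise, $Q$ is $\eta$-flat with probability at least $0.99$.
\end{enumerate}
The running time is $2^{O(m/K)}$, with an absolute constant in the exponent.
\end{lemma}
\begin{proof}
Put
\[
\theta=\frac\eta6,\quad d=\Big\lceil\frac m{K^2}\Big\rceil,\quad q=2^d,\quad R=\Big\lceil\frac K\theta\Big\rceil,\quad D_0=\Big\lceil\frac{Kd}{\theta^2}\Big\rceil,\quad\ell=\Big\lceil\frac B{\theta^2}\Big\rceil .
\]
Since $B^K\le\sqrt q$, all large $m$ satisfy
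\begin{equation}\label{eq:large}
R\,(R\ell)^K\le q .
\end{equation}
Choose distinct points $\tau_1,\dots,\tau_R$ in the field $\F_q$. Let $\cP$ be the set of univariate polynomials over $\F_q$ of degree less than $K$, so that $|\cP|=2^{Kd}$.

\smallskip
\noindent\textbf{Step 1: Construction.}
Pad the formula to $K^2d$ variables and split them into $K$ groups of size $Kd$. Identify the assignments to each group with $\cP$. Below, a bivariate polynomial always has degree less than $K$ in each variable. Its \emph{rows} are $P_i=P(\tau_i,\cdot)$ for $i\in[R]$, and its \emph{columns} are $P^r=P(\cdot,r)$ for $r\in\F_q$. By interpolation, any $K$ rows can be prescribed freely and determine $P$. In particular, the first $K$ rows identify bivariate polynomials with assignments to the formula.

Let $\mathcal I$ consist of the singletons of $[R]$ and the nonempty subsets of $[K]$ of size at most three. For $I\in\mathcal I$, let $\mathcal S_I\subseteq\cP^I$ consist of the tuples that satisfy every clause whose variables all lie in the groups indexed by $I\cap[K]$.

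Introduce a distribution $\mu_I$ on $\mathcal S_I$ for each $I\in\mathcal I$, and a distribution $\chi_r$ on $\cP$ for each $r\in\F_q$. Require rows and columns to agree in law where they cross:
\begin{equation}\label{eq:cross}
\text{law of }(w_i(r))_{i\in I}\text{ for }w\sim\mu_I\ =\ \text{law of }(z(\tau_i))_{i\in I}\text{ for }z\sim\chi_r
\end{equation}
for all $I$ and $r$. Write $\mu_i$ for $\mu_{\{i\}}$, viewed as a distribution on $\cP$.

Draw independent uniformly random functions $f_1,\dots,f_{D_0}:\cP\to\Z_B$. For $i\in[R]$ and $k\in[D_0]$, let the block $\bm x_{(i,k)}$ be the law of $f_k(w)$ for $w\sim\mu_i$. All these conditions are linear, and $Q$ is their projection onto $\bm x$.

For $m\ge K^2$, the number of blocks is $D=RD_0\le4K^2d/\theta^3\le8m/\theta^3$. Thus $C=\lceil8/\theta^3\rceil$ suffices for every $K$. Each distribution has at most $q^{3K}\le2^{3m/K+3K}$ entries, which gives the running time. A satisfying assignment yields point masses at its rows and columns, and this proves (a).

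From now on, suppose that the formula is unsatisfiable, and fix any solution of the linear conditions.

\smallskip
\noindent\textbf{Step 2: No fixed polynomial explains the columns.}
We claim that every bivariate polynomial $P$ satisfies
\begin{equation}\label{eq:fixed}
\frac1q\sum_{r\in\F_q}\chi_r(P^r)\le\frac Kq .
\end{equation}
The assignment $P$ violates a clause. Let $I$ be the set of groups that contain the variables of this clause. Every $w\in\mathcal S_I$ has $w_i\ne P_i$ for some $i\in I$. Hence $w_i(r)=P_i(r)$ holds for all $i\in I$ at fewer than $K$ points $r$. By \eqref{eq:cross},
\[
\chi_r(P^r)\le\mu_I\{w:w_i(r)=P_i(r)\text{ for all }i\in I\}.
\]
The distribution $\mu_I$ does not depend on $r$, so averaging over $r$ proves \eqref{eq:fixed}.

\smallskip
\noindent\textbf{Step 3: Most rows are spread out.}
Let $H_i$ consist of the $\ell$ most likely elements of $\cP$ under $\mu_i$, with ties broken arbitrarily. Let $\cL$ be the set of bivariate polynomials with $P_i\in H_i$ for at least $K$ indices $i$. Interpolation gives $|\cL|\le(R\ell)^K$.

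For $r\in\F_q$ and $z\in\cP$, let $N_r(z)$ count the indices $i$ for which $z(\tau_i)=w(r)$ for some $w\in H_i$. Suppose that $N_r(z)\ge K$. Choose $K$ such indices and interpolate the corresponding elements $w$ to obtain $P\in\cL$. The polynomials $P^r$ and $z$ agree at $K$ points, so $z=P^r$. Applying \eqref{eq:cross} to singletons now gives, for every $r$,
\[
\sum_{i\in[R]}\mu_i(H_i)\le\E_{z\sim\chi_r}N_r(z)\le K+R\sum_{P\in\cL}\chi_r(P^r).
\]
The set $\cL$ does not depend on $r$. Average over $r$ and use \eqref{eq:fixed} and \eqref{eq:large}:
\begin{equation}\label{eq:spread}
\frac1R\sum_{i\in[R]}\mu_i(H_i)\le\frac KR+\frac{K|\cL|}q\le\frac{2K}R\le2\theta .
\end{equation}

\smallskip
\noindent\textbf{Step 4: Spread rows give flat blocks.}
For $W\subseteq[D_0]\times\Z_B$, call $w\in\cP$ \emph{exceptional for $W$} if
\[
\frac1{D_0}\big|\{k:(k,f_k(w))\in W\}\big|>\frac{|W|}{D_0B}+\theta .
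\]
Fix $W$ and $\ell$ distinct elements of $\cP$. By Hoeffding's inequality for $\ell D_0$ independent indicators, all $\ell$ elements are exceptional with probability at most $\exp(-2\theta^2\ell D_0)$. There are at most $2^{D_0B+Kd\ell}\le2^{2\theta^2\ell D_0}$ choices of $W$ and the elements. Hence, for large $m$, with probability at least $0.99$ every $W$ has fewer than $\ell$ exceptional elements. This event depends only on the functions $f_k$. Assume that it holds.

For a row $i$, take $W=\{(k,a):x_{(i,k),a}>1/B\}$. Its exceptional elements have $\mu_i$-probability at most $\mu_i(H_i)$. Therefore
\[
\frac1{D_0}\sum_k\|\bm x_{(i,k)}-\bm e/B\|_1
=2\Big(\frac1{D_0}\sum_{(k,a)\in W}x_{(i,k),a}-\frac{|W|}{D_0B}\Big)\le2\theta+2\mu_i(H_i).
\]
By \eqref{eq:spread}, the average over $i$ is at most $6\theta=\eta$. The solution was arbitrary, so $Q$ is $\eta$-flat.
\end{proof}

\begin{theorem}[Limits of scenario-wise scaling]\label{thm:range}
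Fix a rational $\eta\in(0,1)$. The following statements hold even for a single chance constraint with equiprobable scenarios.
\begin{enumerate}[label=(\alph*)]
\item For each rational $M\ge1/(1-\eta)$, no deterministic polynomial-time algorithm has risk inflation $(1-\eta)M$ against $v_M$, unless $\mathrm P=\mathrm{NP}$.
\item Under rETH, there is $c_\eta>0$, independent of $M$, such that for each such $M$ no randomized algorithm achieves this inflation in time $2^{c_\eta n/M}\poly(L)$.
\item Let $M(n)\ge1/(1-\eta)$ be rational and computable in time $\poly(n)$, with $M(n)=o(n/\log n)$. Under rETH, no randomized polynomial-time algorithm has risk inflation $(1-\eta)M(n)$ against $v_{M(n)}$.
\item Under rETH, no randomized polynomial-time algorithm has risk inflation $o(n/\log n)$ against $v^*$, or even against $v_M$ with $M=n$.
\end{enumerate}
\end{theorem}
\begin{proof}
All four parts use the same instance. Put
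\[
\zeta=\eta/4,\qquad B=\lceil M/\zeta\rceil,\qquad\theta=(1-\zeta)/B,\qquad\eps=(1+3\zeta)/M .
\]
Since $(1-\eta)M\ge1$, we have
\begin{equation}\label{eq:gap}
\eps\le(1-\eta)M\eps=(1-4\zeta)(1+3\zeta)<1-\zeta .
\end{equation}
Let $\X=Q\subseteq\Delta_B^D$ come from Lemma~\ref{lem:np} or Lemma~\ref{lem:eth}, with flatness $\zeta^2$. Take $\bm c=\bm0$ and $DB$ equiprobable scenarios with
\[
g(\bm x,\rxi^{u,a})=x_{u,a}-\theta,\qquad u\in[D],\ a\in\Z_B .
\]

Suppose that $Q$ has a pure point. It violates a fraction $1/B$ of the scenarios. Put $\beta=-M\theta$. Give the violated scenarios $\alpha_i=1$ and $s_i=1-\theta+M\theta$, and give the others $\alpha_i=M$ and $s_i=0$. The scenario constraints of \eqref{eq:cvar} hold with equality, and
\[
\frac{\sum_ip_is_i}{M\theta}\le\frac1{M(1-\zeta)}+\frac1B\le\frac{1+2\zeta}M+\frac\zeta M=\eps .
\]
Hence $v_M(\eps)=0$.

Suppose instead that $Q$ is $\zeta^2$-flat, and let $\bm x\in Q$. Each satisfied scenario contributes at least $\zeta/B$ to $\sum_u\|\bm x_u-\bm e/B\|_1\le D\zeta^2$. So at most $\zeta DB$ scenarios are satisfied, and $V(\bm x)\ge1-\zeta$.

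By \eqref{eq:gap}, an algorithm with inflation $(1-\eta)M$ now decides satisfiability. We run it up to its time bound and accept if it returns a point of $Q$ with $V(\bm x)<1-\zeta$. With Lemma~\ref{lem:np}, this proves (a).

For the other parts use Lemma~\ref{lem:eth}, and let $C$ be its constant for flatness $\zeta^2$. Satisfiable formulas are accepted with probability at least $2/3$, and unsatisfiable ones with probability at most $0.01$. In each case below, $L=2^{O(m/K)}$ with an implied constant independent of $K$. We fix $K$ so large that the construction, the final check and the algorithm's factor $\poly(L)$ are each $O(2^{\delta_0m/4})$.

For (b), $B$ is constant and $n=DB\le2CmM/\zeta$. With $c_\eta=\delta_0\zeta/(4C)$, we get $2^{c_\eta n/M}\le2^{\delta_0m/2}$. The resulting test contradicts rETH.

For (c), set $n=2^{\lfloor m/(2K^3)\rfloor}$ and $M=M(n)$. As $K$ is fixed, $m=\Theta(\log n)$. Thus $CmB=O(M(n)\log n)=o(n)$. For large $m$, Lemma~\ref{lem:eth} therefore applies and $DB\le n$. Add variables fixed at zero to reach dimension $n$. The test again contradicts rETH.

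For (d), use the same $n$, the same padding, and the instance built with $M=\zeta\lfloor n/(Cm)\rfloor$. Then $DB\le n$, $M\le n$ and $M=\Theta(n/\log n)$. A satisfiable formula gives $v^*(\eps)=v_n(\eps)=v_M(\eps)=0$. An inflation of $o(n/\log n)$ is eventually below $(1-\eta)M$, so the same test applies.
\end{proof}

Two consequences follow.
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:range} covers every rule for updating the scaling factors, including the heuristics of \cite{jc} when they are stopped after polynomial time. For $M=o(n/\log n)$, no such rule improves the worst-case guarantee of unscaled CVaR by a fixed percentage.
\item Lemma~\ref{lem:eth} can replace Lemma~\ref{lem:np} in the proof of Theorem~\ref{thm:hide}, where $B$ is constant and so $n=O(m)$. Under rETH, going below the threshold of a fixed regular rational profile is therefore impossible even in time $2^{o(n)}\poly(L)$.
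\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

Scaled CVaR marks the boundary of what can be guaranteed efficiently from the profile of a good decision. Factors that depend on the row and on a known scenario class attain the best polynomial-time guarantee. Searching over individual factors in $[1,M]$ gives no worst-case improvement over unscaled CVaR until $M$ reaches the order $n/\log n$, where repeated sampling becomes optimal.

These are worst-case results, so they are consistent with the numerical gains reported in \cite{jc}. Our hard instances use general deterministic constraints, and the thresholds may be lower when $\X$ is a box or a simplex. The sharp bounds in $n$ also use the auxiliary variables of Assumption~\ref{as}. We do not prove the order $n/\log n$ when those variables are counted as well.

\end{document}
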